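# The bit cost of matching centralized learning performance under pairwise-coupled quadratic losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—When each term of a loss involves the data of one agent, compressed decentralized learning can reach the steady-state error of centralized learning with a few bits per component and iteration. This work determines the cost of that guarantee when the loss also contains products of the data of neighboring agents. We consider $K$ agents, losses that are quadratic in the parameter, scalar $b$-bit samples drawn from a continuous positive joint density, and an arbitrary graph of nondegenerate couplings. In the small step-size regime, and to first order in $b$, we characterize all average broadcast rates at which an adaptive network can match centralized performance or approach it to within $4^{-\lambda b}$. The converse covers all interactive protocols. The optimum is attained by unbiased quantization in bases that differ from agent to agent. Exact matching costs $(K-\alpha_{\mathbb Q})b+o(b)$ bits per iteration in total, where $\alpha_{\mathbb Q}$ is the rational form of the projective packing number from quantum information. This number lies between the independence number and the Lovász number of the graph. Consequently, broadcasting the data of a minimum vertex cover is first-order optimal on perfect graphs but not on all graphs, and no algorithm computes the optimal coefficient for every graph.**

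***Index Terms*—Decentralized learning, communication-efficient learning, steady-state performance, distributed features, rate region, stable lattices.**

## I. Introduction

Agents that learn from streaming data over a network must compress what they exchange, and compression need not harm their accuracy. Nassif, Carpentiero, Vlaski, Matta, and Sayed [1] report that the DEF-ATC strategy, which combines differential quantization with error feedback, attains the mean-square deviation (MSD) of centralized stochastic gradient descent for small step-sizes. Its bit rate can be kept bounded as the step-size vanishes [2]. As in the uncompressed theory [3], these results assume that each agent can evaluate its own term of the loss.

This assumption fails when the quantity to be learned is a relation *between* the agents' data. Examples include the correlations between sensors, and a regression whose features are held by different agents. The gradient then contains products that no agent observes. Algorithms for distributed features exist with and without compression [4], [5], but they do not identify the smallest rates at which centralized performance is possible.

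The closest results on that question concern two terminals. Estimation under rate constraints goes back to [6] and is surveyed in [7]. El Gamal and Lai [8] exhibit pairs of sources for which the centralized variance is attained below the Slepian–Wolf rates. Hadar, Liu, Polyanskiy, and Shayevitz [9] determine the minimax cost of estimating a binary or Gaussian correlation interactively. Gopalan *et al.* [10] study two-party estimation of general expectations under product distributions.

A network adds a new difficulty, because one broadcast must serve several neighbors at once. Conditions on pairs of agents no longer determine the answer. For three mutually coupled agents with $b$-bit data, the pairwise conditions allow about $3b/2$ bits per iteration, whereas we show that about $2b$ are needed.

In this work, we find the entire rate region, to first order in $b$, for quadratic losses with product couplings between scalar observations. The graph of couplings is arbitrary, the observations may be dependent, and interaction is unrestricted. At moderate accuracy, the region consists of scaled fractional vertex covers, and quantizing each sample separately is optimal. For exact matching, each agent can withhold a subspace of its block of samples, provided that coupled agents withhold orthogonal subspaces. We prove that no protocol improves on this construction with rational subspaces. The resulting graph parameter was introduced, over the complex numbers, in the study of entangled games [11].

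The converse first shows that a nearly centralized MSD forces the agents' posterior covariance matrices to be nearly orthogonal. It then extracts exactly orthogonal rational subspaces from these matrices, with an error per sample that does not grow with the block length. This second step uses a theorem of Regev and Stephens-Davidowitz [12] together with the solution of the slicing problem by Klartag and Lehec [13].

## II. Problem Setup and Algorithmic Framework

**Decentralized optimization:** At iteration $i$, agent $k$ of a connected network observes
$$x_{k,i}\in\mathcal X_b\triangleq 2^{-b}\{0,\ldots,2^b-1\}.$$
The vectors $x_i=(x_{1,i},\ldots,x_{K,i})$ are independent over time. Under a data distribution $Q$, the agents seek the minimizer over $w\in\mathbb R^M$ of $J_Q(w)=\mathbb E_Q L(w;x)$, where
$$L(w;x)=\sum_{k=1}^K L_k(w;x_k)+\sum_{\{k,\ell\}\in F}c_{k\ell}(w)\,x_kx_\ell. \tag{1}$$
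We call $F$ the *coupling graph*, and we require coupled agents to be neighbors in the network.

An empty $F$ gives the separable structure of [1]. Up to terms that do not depend on $w$, the form (1) includes every least-squares loss $\frac12\|d(x)-U(x)w\|^2$ with $d$ and $U$ affine in $x$. Every graph occurs as a coupling graph, for instance when second moments are learned through
$$L(w;x)=\tfrac12\|w\|^2-\sum_{\{k,\ell\}\in F}w_{k\ell}x_kx_\ell. \tag{2}$$

**Protocols:** Each iteration contains a prescribed finite sequence of broadcasts to neighbors. A message may depend on the sender's data so far, on the messages it has heard, and on private or shared randomness. It is a word of a binary prefix-free code, which may depend on earlier messages and on the shared randomness. Agent $k$ forms its estimate $w_{k,i}$ from the same information. There is no restriction on computation or memory. Entropies are measured in bits.

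**Compression operators:** A *transform code* of length $n$ assigns to each agent $k$ a basis $v_{k,1},\ldots,v_{k,n}$ of $\mathbb Q^n$ and precisions $p_{k,1},\ldots,p_{k,n}\in[0,1]$. We scale each basis so that integer vectors have integer coordinates in it.

The operator $\mathcal C_k$ expands $n$ consecutive samples in the basis of agent $k$. A coordinate of precision $1$ is kept exactly. A coordinate of precision $p<1$ is rounded randomly and without bias to an adjacent point of $\gamma2^{-pb}\mathbb Z$, where $\gamma\in(0,1]$ is a constant. All roundings use independent randomness. The operator returns the vector with the resulting coordinates.

**Property 1. *($\lambda$-admissibility).*** *For every $\{k,\ell\}\in F$ and all $j,j'$,*
$$p_{k,j}<1,\quad p_{\ell,j'}<1,\quad p_{k,j}+p_{\ell,j'}<\lambda\quad\Longrightarrow\quad v_{k,j}^\top v_{\ell,j'}=0. \tag{3}$$

For $\lambda\in(0,2]$, let $\mathcal R_\lambda(F)$ be the closure of the set of $r\in[0,\infty)^K$ for which some $\lambda$-admissible code, of any length, satisfies
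$$r_k\ge\frac1n\sum_{j=1}^n p_{k,j},\qquad k=1,\ldots,K. \tag{4}$$
Placing admissible codes on disjoint sets of samples gives an admissible code. Hence $\mathcal R_\lambda(F)$ is convex.

---

**Algorithm 1: Decentralized learning with a transform code**

**Input:** step-size $\mu$, operators $\mathcal C_k$, batch length $m=n\lceil\mu^{-1/4}\rceil$, common iterate $\phi_0=0$.

**for** batches $t=1,2,\ldots$, *at agent $k$*, **do**

- **Compress and broadcast:** collect the batch in $X_k\in\mathcal X_b^m$. Apply $\mathcal C_k$ to each segment of length $n$ and broadcast the result $\widehat X_k$.
- **Adapt:** compute
$$\psi_k=\sum_{i\in\text{batch }t}\nabla_wL_k(\phi_{t-1};x_{k,i})+\sum_{\ell:\{k,\ell\}\in F}\nabla c_{k\ell}(\phi_{t-1})\,\big(X_k-\tfrac12\widehat X_k\big)^\top\widehat X_\ell.$$
Round each entry without bias to an adjacent integer, which gives $\widehat\psi_k$.
- **Combine:** add the vectors $\widehat\psi_k$ along a spanning tree, send the sum back along the tree, and set $\phi_t=\phi_{t-1}-\mu\sum_k\widehat\psi_k$.

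**Output:** $w_{k,i}$ is the most recent $\phi_t$.

---

Write $\zeta_k=\widehat X_k-X_k$ for the compression error. The contributions of the two endpoints of an edge add up to
$$\big(X_k-\tfrac12\widehat X_k\big)^\top\widehat X_\ell+\big(X_\ell-\tfrac12\widehat X_\ell\big)^\top\widehat X_k=X_k^\top X_\ell-\zeta_k^\top\zeta_\ell. \tag{5}$$
Each agent thus compensates for its own error, and only the inner product of the two errors remains. A related additive correction is used in [10].

## III. Mean-Square-Error Performance

### A. Assumptions and performance measure

**Assumption 1.** *The nominal distribution $P$ is that of the entrywise truncation $2^{-b}\lfloor2^b\xi\rfloor$, where $\xi$ has a fixed continuous positive density on $[0,1]^K$.*

**Assumption 2.** *The functions $L_k$ and $c_{k\ell}$ do not depend on $b$ and are polynomials of degree at most two in $w$. The coefficients of $L_k$ are continuous in $x_k\in[0,1]$. The risk $\mathbb EL(w;\xi)$ is strongly convex, and $\nabla c_{k\ell}$ is nonzero at its minimizer for every $\{k,\ell\}\in F$.*

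Let $w^o$ minimize $J_P$, and define
$$s(x)=\nabla_wL(w^o;x),\qquad H=\nabla^2J_P,\qquad R_s=\mathbb E_P\,ss^\top,\qquad a_{k\ell}=\nabla c_{k\ell}(w^o).$$
For all large $b$, the eigenvalues of $H$ and the norms $\|a_{k\ell}\|$ lie between two positive constants independent of $b$. We consider only such $b$. The centralized recursion $w_i=w_{i-1}-\mu\nabla_wL(w_{i-1};x_i)$ has steady-state MSD $\mu D+o(\mu)$, where [3]
$$D\triangleq\tfrac12\operatorname{Tr}(H^{-1}R_s). \tag{6}$$
For separable losses and independent agents, $\mu D$ is expression (29) of [1].

A lower bound for all protocols must require them to adapt. Otherwise, a protocol could average indefinitely and drive its error to zero. We therefore let $x_i$ have an unknown distribution $P_i$ in
$$\mathcal B_\delta=\{Q:\ |Q(x)/P(x)-1|\le\delta\ \text{ for all }x\},$$
and we measure the error from the noise-free gradient trajectory
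$$\bar w_i=\bar w_{i-1}-\mu\nabla J_{P_i}(\bar w_{i-1}),\qquad \bar w_0=w^o. \tag{7}$$
When $P_i=P$ for all $i$, we have $\bar w_i=w^o$, and this is the usual error.

A *strategy* is a family of protocols indexed by $\mu$ and $\delta$. It may depend on $P$, but not on the sequence $(P_i)$. Write
$$\operatorname{Lim}\triangleq\limsup_{\delta\to0}\ \limsup_{\mu\to0}\ \limsup_{N\to\infty}\ \sup_{P_1,\ldots,P_N\in\mathcal B_\delta}.$$
The *excess MSD* and the *bit rates* of a strategy are
$$\mathcal E\triangleq\operatorname{Lim}\frac1{\mu NK}\sum_{i=1}^N\sum_{k=1}^K\mathbb E\|w_{k,i}-\bar w_i\|^2-D, \tag{8}$$
$$B_k\triangleq\operatorname{Lim}\frac1N\,\mathbb E[\text{number of bits sent by agent }k\text{ up to iteration }N]. \tag{9}$$
The proofs below show that the centralized recursion has $\mathcal E=0$ and that no estimator has $\mathcal E<0$, even with access to all data. Matching centralized performance therefore means $\mathcal E=0$.

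### B. The rate region

**Theorem 1. (Rates needed for centralized performance).** *Consider a connected network containing the coupling graph $F$, and a loss (1) satisfying Assumptions 1 and 2. Fix $r\in[0,\infty)^K$ and $\lambda\in(0,2]$.*

1. *There are strategies, one for each large $b$, with $\mathcal E\le4^{-\lambda b}$ and $B_k\le r_kb+o(b)$ for all $k$, if and only if $r\in\mathcal R_\lambda(F)$.*
2. *There are such strategies with $\mathcal E=0$ if and only if $r\in\mathcal R_2(F)$.*

*Algorithm 1 attains these regions. They do not grow if every message is heard by all agents.*

We prove sufficiency in Sec. III-C and necessity in Secs. III-D and III-E. Constants in $O(\cdot)$ may depend on $b$ and on the code, but not on $\mu$, $\delta$, or $(P_i)$. The named constants $C_0,C_1,\ldots$ do not depend on $b$.

For $Q\in\mathcal B_\delta$, we have $\nabla J_Q(w^o)=O(\delta)$ and $H_Q\triangleq\nabla^2J_Q=H+O(\delta)$. For small $\delta$ and $\mu$, there is therefore a $\nu>0$ such that
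$$H_Q\succeq\nu I,\qquad \|\bar w_i-w^o\|=O(\delta),\qquad\|\bar w_i-\bar w_{i-1}\|=O(\mu). \tag{10}$$

### C. Performance of Algorithm 1

Fix a $\lambda$-admissible code. In one segment, the error in a coordinate of precision $p<1$ is at most $\gamma2^{-pb}$, and it is zero if $p=1$. By (3), the contribution of the segment to $\zeta_k^\top\zeta_\ell$ is at most $\gamma^22^{-\lambda b}$ in magnitude, up to a factor that depends only on the code. When $\lambda=2$, it is identically zero. Given the data, these contributions have zero mean and are independent across segments.

Let $e_t=\phi_t-\bar w_{tm}$, and let $H_t$ be the average of $H_{P_i}$ over batch $t$. By (5) and (10),
$$e_t=(I-\mu mH_t)e_{t-1}-\mu\,\varepsilon_t+d_t,\qquad\|d_t\|=O(\mu^2m^2). \tag{11}$$
The deterministic term $d_t$ accounts for the motion of $\bar w_i$ within the batch. The noise $\varepsilon_t$ is the sum of the sampling noise, the term $-\sum_F\nabla c_{k\ell}(\phi_{t-1})\zeta_k^\top\zeta_\ell$, and the errors from rounding the $\psi_k$. Given the past, these three terms are centered and uncorrelated. With $\|z\|_{H^{-1}}^2=z^\top H^{-1}z$, it follows that
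$$\mathbb E\big[\|\varepsilon_t\|^2_{H^{-1}}\,\big|\,\text{past}\big]\le m\Big(2D+2\epsilon_b+O\big(\delta+\|e_{t-1}\|+\|e_{t-1}\|^2\big)\Big)+O(1), \tag{12}$$
where $\epsilon_b=C_1\gamma^44^{-\lambda b}$ for $\lambda<2$, and $\epsilon_b=0$ for $\lambda=2$.

Squaring (11) in the Euclidean norm and applying Young's inequality to $d_t$ gives
$$\mathbb E\|e_t\|^2\le\big(1-\mu m\nu+O(\mu^2m)\big)\mathbb E\|e_{t-1}\|^2+O(\mu^2m+\mu^3m^3).$$
Since $m$ is of order $\mu^{-1/4}$, we obtain $\mathbb E\|e_t\|^2=O(\mu)$ after a transient whose length is uniform over $(P_i)$. After this transient, squaring (11) in the weighted norm gives
$$\begin{aligned}\mathbb E\|e_t\|^2_{H^{-1}}\le{}&\mathbb E\|e_{t-1}\|^2_{H^{-1}}-2\mu m\big(1-O(\delta+\mu m)\big)\mathbb E\|e_{t-1}\|^2\\&+\mu^2m\Big(2D+2\epsilon_b+O\big(\delta+m^{-1}+m\sqrt\mu\big)\Big).\end{aligned}$$
We sum over $t$ and telescope. Between updates, $\bar w_i$ moves by $O(\mu m)=o(\sqrt\mu)$. Therefore $\mathcal E\le\epsilon_b$, and we choose $\gamma$ so that $C_1\gamma^4\le1$. The same computation with $m=1$ and no rounding, so that the term $m^{-1}$ is absent, gives $\mathcal E\le0$ for the centralized recursion.

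It remains to count bits. The coordinates of a segment lie in $2^{-b}\mathbb Z$ and are bounded independently of $b$. A coordinate of precision $p$ therefore takes at most $pb+C_2$ bits. In the combination step, each agent sends at most two integer vectors of expected norm $O(m)$. A prefix-free code for the integers with logarithmic lengths uses $O(\log m)$ bits for them on average, which is negligible per iteration. Hence
$$B_k\le\frac bn\sum_jp_{k,j}+C_2.$$
Points in the closure of (4) are reached by changing the code sufficiently slowly as $b$ grows. Together with $\mathcal E\ge0$, which is shown next, this proves sufficiency. □

### D. From excess error to posterior covariances

The next lemma combines the integration by parts behind the van Trees inequality [14] with the rectangle property of protocols [15].

**Lemma 1.** *There are $\kappa_b=o(b)$ and $C_3$ with the following property. Consider a strategy with finite rates and finite excess. Then $\mathcal E\ge0$. Moreover, for each $\epsilon>0$, there are an integer $n$ and a random $K$-tuple of distributions on $\mathcal X_b^n$ whose entropies $\mathsf H_k$ and covariance matrices $\Sigma_k$ satisfy*
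$$\frac1n\mathbb E\,\mathsf H_k\ge b-\kappa_b-B_k-\epsilon,\qquad\frac1n\sum_{\{k,\ell\}\in F}\mathbb E\operatorname{Tr}(\Sigma_k\Sigma_\ell)\le C_3(\mathcal E+\epsilon). \tag{13}$$

*Proof.* Fix $b$. In this proof, $o(1)$ refers to the iterated limit in (8).

*Step 1: A random environment.* Divide time into blocks of length $m=\lceil\delta^{-3}\rceil$, and let the horizon $N$ be a multiple of $m$. In block $t$, draw the data from
$$P_{\theta_t}(x)\propto P(x)\exp(\theta_t^\top s(x)).$$
The vectors $\theta_t$ are independent with a smooth density $\pi$. We obtain $\pi$ by scaling a fixed compactly supported density of finite Fisher information by a small multiple of $\delta$. Then $P_{\theta_t}\in\mathcal B_\delta$, and $\pi$ has Fisher information $O(\delta^{-2})$. Averages over $\theta=(\theta_t)$ are bounded by the suprema in (8) and (9).

*Step 2: Conditional independence.* Let $f$ be the density of $\xi$. On each dyadic cube of side $2^{-j}$, let $f_j$ equal the infimum of $f$ on that cube, and set $f_{-1}=0$. By continuity, $f=\sum_{j\ge0}(f_j-f_{j-1})$, and the terms are nonnegative. Thus $\xi$ is uniform on a random dyadic cube, whose side we denote by $2^{-\boldsymbol j}$.

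Given this cube, the observations $x_k$ are independent, each with entropy $(b-\boldsymbol j)^+$. Set $\kappa_b=\mathbb E\min(\boldsymbol j,b)$, which is $o(b)$ by dominated convergence.

Every $Q\in\mathcal B_\delta$ can be written as $(1-\delta)P+\delta Q'$ for a distribution $Q'$. Let $z_i$ record the cube when $x_i$ is drawn from the first component, and $x_i$ itself otherwise. Let $\mathcal G_0$ consist of $\theta$, all $z_i$, and all randomness of the protocol. Given $\mathcal G_0$, the streams $X_k=(x_{k,i})_{i\le N}$ are independent, and
$$\mathsf H(X_k\mid\mathcal G_0)=N(1-\delta)(b-\kappa_b).$$

Given the earlier messages, each new message restricts only its sender's stream. The streams therefore remain independent after conditioning on any initial part of the transcript. In particular, a message of another agent adds no information about $X_k$. A message of agent $k$ adds at most its expected length. If $\mathcal G$ consists of $\mathcal G_0$ and all messages, the chain rule gives
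$$\frac1N\mathsf H(X_k\mid\mathcal G)\ge b-\kappa_b-B_k-o(1). \tag{14}$$

*Step 3: A component that no agent can estimate.* Let $\tilde x_{k,i}=x_{k,i}-\mathbb E[x_{k,i}\mid\mathcal G]$, and define
$$S_t=\nabla\ln\pi(\theta_t)+\sum_{i\in\text{block }t}\big(s(x_i)-\mathbb E_{\theta_t}s\big),\qquad\rho_t=\sum_{\{k,\ell\}\in F}a_{k\ell}\sum_{i\in\text{block }t}\tilde x_{k,i}\tilde x_{\ell,i}.$$
With $\Phi=(I-\mu H)^m$, set
$$T_\tau=-\mu\sum_{t\le\tau}\Phi^{\tau-t}S_t,\qquad y_\tau=-\mu\sum_{t\le\tau}\Phi^{\tau-t}\rho_t.$$

Fix an agent $k$ and a time $i$ with $\tau m\le i<(\tau+1)m$, and let $e=w_{k,i}-\bar w_i$. By conditional independence, $y_\tau$ is orthogonal to every square-integrable function of $\mathcal G$ and a single stream. The error $e$ is such a function. By (1), $T_\tau-y_\tau$ is a sum of such functions. Expanding $\mathbb E\|e-(T_\tau-y_\tau)\|^2\ge0$ therefore yields
$$\mathbb E\|e\|^2\ge2\,\mathbb E\,e^\top T_\tau-\mathbb E\|T_\tau\|^2+\mathbb E\|y_\tau\|^2. \tag{15}$$

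We evaluate the first two terms on the right using
$$D_\tau\triangleq\mu m\sum_{t\le\tau}\operatorname{Tr}\big(\Phi^{2(\tau-t)}R_s\big),$$
which converges to $D+O(\mu m)$ as $\tau\to\infty$. The $S_t$ are independent and centered. Since $\delta^{-2}\le\delta m$, their covariance is $m(R_s+O(\delta))$. Hence $\mathbb E\|T_\tau\|^2=\mu(D_\tau+O(\delta))$.

Next, $S_t$ is the gradient in $\theta_t$ of the logarithm of the joint density of $\theta$ and the data. As a function of the data and the randomness, $w_{k,i}$ does not involve $\theta$. Integration by parts thus gives $\mathbb E[eS_t^\top]=\mathbb E[\partial\bar w_i/\partial\theta_t]$. Differentiating (7), for $t\le\tau$,
$$\frac{\partial\bar w_i}{\partial\theta_t}=-\mu\sum_{j\in\text{block }t}(I-\mu H_{P_i})\cdots(I-\mu H_{P_{j+1}})\operatorname{Cov}_{\theta_t}\!\big(\nabla_wL(\bar w_{j-1};x),s(x)\big).$$
By (10), the covariance is $R_s+O(\delta)$. The matrix product differs from $(I-\mu H)^{i-j}$ by at most $O(\delta)\,\mu(i-j)(1-\mu\nu)^{i-j-1}$ in norm. Also, $(I-\mu H)^{i-j}=\Phi^{\tau-t}(I+O(\mu m))$. Summing over $j$ and $t$ gives
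$$\mathbb E\,e^\top T_\tau=\mu\big(D_\tau+O(\delta+\mu m)\big).$$

Averaging (15) over $k$ and $i$, we conclude that
$$\operatorname{avg}_\tau\mathbb E\|y_\tau\|^2\le\mu(\mathcal E+o(1)). \tag{16}$$
In particular, $\mathcal E\ge0$. With $y_\tau$ replaced by zero, (15) holds for any estimator, so $\mathcal E\ge0$ also holds for centralized estimators.

*Step 4: Passing to windows.* Let $q=\lceil1/(\mu m)\rceil$ and $n=qm$. Since $y_t=\Phi y_{t-1}-\mu\rho_t$,
$$-\mu\sum_{t=\tau+1}^{\tau+q}\rho_t=y_{\tau+q}-y_\tau+(I-\Phi)\sum_{t=\tau}^{\tau+q-1}y_t.$$
For small $\mu$, we have $q\|I-\Phi\|\le2\|H\|$ and $n\ge1/\mu$. Choose $\tau$ uniformly among the windows contained in the horizon. The triangle inequality in $L^2$ and (16) give
$$\mathbb E\Big\|\sum_{t=\tau+1}^{\tau+q}\rho_t\Big\|^2\le n\,(2+2\|H\|)^2(\mathcal E+o(1)). \tag{17}$$

Take the $K$ distributions in the statement to be the conditional distributions, given $\mathcal G$, of the streams on this window. By conditional independence, different edges contribute orthogonal terms to the sum in (17). Its left side therefore equals
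$$\sum_{\{k,\ell\}\in F}\|a_{k\ell}\|^2\,\mathbb E\operatorname{Tr}(\Sigma_k\Sigma_\ell),$$
which proves the second inequality in (13).

The windows with $\tau$ in one residue class modulo $q$ are disjoint and cover all but at most $2n$ samples. Subadditivity of entropy and (14) give the first inequality as $N\to\infty$. □

### E. From posterior covariances to a transform code

We use two facts about Euclidean lattices. The determinant of a lattice is its covolume within its span. A quotient by a primitive sublattice is realized by projecting orthogonally to that sublattice. A lattice is *stable* if its determinant is $1$ and all its sublattices have determinant at least $1$.

**Fact 1** (Canonical filtration [16], [12, Sec. 2]). *Every lattice $\Lambda$ has a chain of primitive sublattices $0=\Lambda_0\subset\cdots\subset\Lambda_h=\Lambda$ such that $\Lambda_i/\Lambda_{i-1}$ is $2^{-\beta_i}$ times a stable lattice, with $\beta_1>\cdots>\beta_h$. For every sublattice $\Lambda'$, the point $(\operatorname{rank}\Lambda',\log_2\det\Lambda')$ lies on or above the convex polygonal line through the corresponding points of the chain.*

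**Fact 2.** *There is an absolute constant $C_0$ such that every stable lattice of rank $d$ has covering radius at most $C_0\sqrt d$.*

Fact 2 combines two theorems. In [12, Sec. 6], this covering radius is bounded by a constant times $\sqrt d$ times the largest isotropic constant of a symmetric convex body of dimension at most $d$. By [13], isotropic constants are bounded by an absolute constant. The independence from the dimension is essential here, because $n$ in Lemma 1 tends to infinity while $b$ is fixed.

**Lemma 2.** *To every positive definite $n\times n$ matrix $A$ one can assign a decreasing family of subspaces $W_A(t)\subseteq\mathbb Q^n$, $t\ge0$, with the following properties.*

*(a) If $X\in\mathbb Z^n$ has finite support, $\operatorname{Cov}(X)\preceq A$, and $\operatorname{Tr}A\le n4^b$, then, for an absolute constant $C_4$,*
$$\mathsf H(X)\le\int_0^b\dim W_A(t)\,dt+C_4n. \tag{18}$$

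*(b) The bilinear form $v^\top v'$ on $W_A(t)\times W_{A'}(t')$ has rank at most $4^{-t-t'}\operatorname{Tr}(AA')$.*

*Proof.* Apply Fact 1 to $\Lambda=A^{-1/2}\mathbb Z^n$, and let $n_i$ be the rank of $\Lambda_i/\Lambda_{i-1}$. Let $\Lambda(t)$ be the last $\Lambda_i$ with $\beta_i\ge t$, or $0$ if there is none. Define $W_A(t)$ as the rational span of $A^{1/2}\Lambda(t)\subseteq\mathbb Z^n$.

(a) Let $Y_i$ be the projection of $A^{-1/2}X$ onto the orthogonal complement of $\Lambda_{i-1}$ in the span of $\Lambda_i$. The covariance of $Y_i$ has trace at most $n_i$. Given $Y_{i+1},\ldots,Y_h$, the vector $Y_i$ lies in a known coset of $\Lambda_i/\Lambda_{i-1}$.

Let $U_i$ be independent of $X$ and uniform on the Voronoi cell of this quotient lattice, with the cell shrunk by the factor $2^{\beta_i}$ if $\beta_i<0$. The support of $U_i$ has volume $2^{-n_i\beta_i^+}$, and its lattice translates have disjoint interiors. By Fact 2, $\|U_i\|\le C_0\sqrt{n_i}$. Writing $\mathsf h$ for differential entropy and using the Gaussian maximum-entropy bound, we obtain
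$$\mathsf H(Y_i\mid Y_{>i})=\mathsf h(Y_i+U_i\mid Y_{>i})+n_i\beta_i^+\le\frac{n_i}2\log_2\!\big(2\pi e(1+C_0^2)\big)+n_i\beta_i^+. \tag{19}$$

It remains to control the values $\beta_i>b$. Suppose that $\Lambda(b)$ has rank $d>0$. The integer lattice $A^{1/2}\Lambda(b)$ has determinant at least $1$. By the arithmetic–geometric mean inequality, $A^{1/2}$ expands $d$-dimensional volume by at most $(\operatorname{Tr}A/d)^{d/2}$. Therefore,
$$\sum_in_i(\beta_i-b)^+\le\frac d2\log_2\frac nd\le n.$$
Now sum (19) over $i$. Since $\sum_in_i\min(\beta_i^+,b)=\int_0^b\dim W_A(t)\,dt$, we get (18).

(b) The argument is a slope inequality of the type used in [17]. By Fact 1, every rank-$d$ quotient of $\Lambda(t)$ by a primitive sublattice has determinant at most $2^{-td}$. Indeed, the polygonal line has slope at most $-t$ up to the rank of $\Lambda(t)$. The corresponding statement holds for the lattice $\Lambda'(t')$ associated with $A'$.

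The form $y^\top A^{1/2}A'^{1/2}y'$ takes integer values on $\Lambda(t)\times\Lambda'(t')$. Suppose that its rank is $d>0$, and pass to the quotients by its left and right kernels. In lattice bases of these quotients, its matrix is integral and nonsingular, so its determinant has magnitude at least $1$.

In orthonormal bases, its matrix is a $d\times d$ compression of $A^{1/2}A'^{1/2}$. This matrix has squared Frobenius norm at most $\operatorname{Tr}(AA')$, so its determinant has magnitude at most $(\operatorname{Tr}(AA')/d)^{d/2}$. Changing bases gives
$$1\le2^{-(t+t')d}\big(\operatorname{Tr}(AA')/d\big)^{d/2},$$
which is the claim. □

For weights $u_k\ge0$ that sum to one, define $\sigma_\lambda(u)=\inf\{u^\top r:r\in\mathcal R_\lambda(F)\}$.

**Lemma 3.** *For every $n$, any $K$ distributions on $\mathcal X_b^n$ with entropies $\mathsf H_k$ and covariance matrices $\Sigma_k$ satisfy*
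$$\sigma_\lambda(u)\le\sum_ku_k\Big(1-\frac{\mathsf H_k}{nb}\Big)+\frac{C_5}{\sqrt b}+\frac{4^{\lambda b-2\sqrt b}}n\sum_{\{k,\ell\}\in F}\operatorname{Tr}(\Sigma_k\Sigma_\ell), \tag{20}$$
*where $C_5$ is an absolute constant.*

*Proof.* Multiply the samples by $2^b$ to make them integers. For $0<\eta\le1$, let $A_k=4^b\Sigma_k+\eta I$, so that $\operatorname{Tr}A_k\le n4^b$. Set $g=\lfloor\sqrt b\rfloor$ and
$$W_k^j=W_{A_k}\big((j+1)b/g\big),\qquad j=1,\ldots,g.$$
Bounding the integral in (18) on intervals of length $b/g$ gives
$$\frac{\mathsf H_k}{nb}\le\frac1{ng}\sum_{j=1}^g\dim W_k^j+\frac2g+\frac{C_4}b. \tag{21}$$

Let $V_k^j$ consist of the vectors of $W_k^j$ that are orthogonal to every $W_\ell^{j'}$ with $\{k,\ell\}\in F$ and $j+j'>(2-\lambda)g$. The subspaces $V_k^j$ decrease with $j$. For each $\ell$, the constraint with the smallest such $j'$ implies the others. Lemma 2(b) therefore gives
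$$\dim V_k^j\ge\dim W_k^j-4^{-(2-\lambda)b-2\sqrt b}\sum_{\ell:\{k,\ell\}\in F}\operatorname{Tr}(A_kA_\ell). \tag{22}$$

Choose a basis adapted to the flag $\mathbb Q^n=V_k^0\supseteq V_k^1\supseteq\cdots\supseteq V_k^g$. Give each basis vector the precision $1-j/g$, where $j$ is the largest index such that the vector lies in $V_k^j$.

If two basis vectors of coupled agents meet the hypotheses of (3), their indices satisfy $j,j'\ge1$ and $j+j'>(2-\lambda)g$. They are then orthogonal by construction. The code is thus $\lambda$-admissible, and the average precision of agent $k$ is
$$1-\frac1{ng}\sum_{j=1}^g\dim V_k^j.$$
Insert (21) and (22), take the weighted sum over $k$, and let $\eta\to0$. □

*Proof of necessity in Theorem 1.* Apply Lemma 3 to the distributions of Lemma 1, take expectations, and let $\epsilon\to0$. Every strategy with finite rates and finite excess satisfies
$$\frac1b\sum_ku_kB_k\ge\sigma_\lambda(u)-\frac{\kappa_b}b-\frac{C_5}{\sqrt b}-C_3\,4^{\lambda b-2\sqrt b}\,\mathcal E. \tag{23}$$
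If $\mathcal E\le4^{-\lambda b}$, the last three terms vanish as $b\to\infty$. Hence $u^\top r\ge\sigma_\lambda(u)$ for all $u$.

The region $\mathcal R_\lambda(F)$ is closed, convex, and preserved by increasing coordinates. By the separating hyperplane theorem, it contains $r$. The case $\mathcal E=0$ follows by taking $\lambda=2$. The argument allowed every agent to use all messages, which proves the last assertion of the theorem. □

Theorem 1 shows that the joint density, the curvature of the risk, and any links beyond those of $F$ have no effect on the first-order rates. The coupling graph and the required accuracy determine them.

## IV. Consequences and Examples

Define the *rational packing number*
$$\alpha_{\mathbb Q}(F)\triangleq\sup\Big\{\frac1n\sum_k\dim V_k:\ n\ge1,\ V_k\subseteq\mathbb Q^n,\ V_k\perp V_\ell\text{ for }\{k,\ell\}\in F\Big\}, \tag{24}$$
where the $V_k$ are subspaces. With $\mathbb C$ in place of $\mathbb Q$, this is the projective packing number [11]. Let $\alpha(F)$ be the independence number and $\vartheta(F)$ the Lovász number [18].

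**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *For $\lambda\le1$, $\mathcal R_\lambda(F)=\{r\ge0:\ r_k+r_\ell\ge\lambda\text{ for all }\{k,\ell\}\in F\}$, and codes of length one suffice.*
2. *The infimum of the total rate $\sum_kB_k$ subject to $\mathcal E=0$ is $(K-\alpha_{\mathbb Q}(F))b+o(b)$. Moreover, $\alpha(F)\le\alpha_{\mathbb Q}(F)\le\vartheta(F)$.*
3. *No algorithm computes the coefficient $K-\alpha_{\mathbb Q}(F)$ to within $1/10$ for every graph $F$.*

*Proof.* 1) The matrix of inner products between the bases of two agents is nonsingular. Their basis vectors can therefore be matched in nonorthogonal pairs. If the agents are coupled, (3) shows that the precisions in each pair sum to at least $\min(\lambda,1)$. Averaging gives $r_k+r_\ell\ge\lambda$. Conversely, take $n=1$ and $p_{k,1}=\min(r_k,1)$.

2) When $\lambda=2$, the basis vectors of precision below $1$ span subspaces $V_k$ as in (24), and the average precision of agent $k$ is at least $1-\dim V_k/n$. Conversely, given such subspaces, assign precision $0$ to a basis of $V_k$ and precision $1$ to the vectors that complete it. The rate formula now follows from Sec. III-C and (23).

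The two inequalities are known for projective packings [11], and we include the argument. Length one gives $\alpha_{\mathbb Q}\ge\alpha$. For the upper bound, let $\Pi_k$ project onto $V_k$ and use the inner product $\operatorname{Tr}(XY)/n$ on symmetric matrices. The nonzero $\Pi_k$, once normalized, are unit vectors that are orthogonal along edges. Their squared inner products with the unit vector $I$ are $\dim V_k/n$. By [18, Theorem 5], any such sum of squares is at most $\vartheta(F)$.

3) We use the following theorem of Bowen, Chapman, and Vidick [19], which strengthens [20]. A finite synchronous game specifies a distribution on pairs of questions and the losing pairs of answers. A quantum strategy assigns to each question $q$ a projective measurement $\{\Pi_{q,a}\}$ on a common space $\mathbb C^n$. It answers $(a,a')$ to $(q,q')$ with probability $\operatorname{Tr}(\Pi_{q,a}\Pi_{q',a'})/n$. The theorem effectively assigns a game to each Turing machine, such that:

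- If the machine halts, some strategy never loses, and each of its measurements consists of the joint eigenprojections of commuting signed permutation matrices that square to $I$.
- If the machine does not halt, every strategy loses with probability at least $1/2$.

Form the game graph as in [11], considering only question pairs of positive probability when we speak of losing answers. The vertices are the pairs $(q,a)$, except those that lose against themselves. Two distinct vertices are adjacent if they have the same question or form a losing pair. Let $h$ be the number of questions. The vertices of each question form a clique, so $\alpha_{\mathbb Q}\le h$.

If the machine halts, the projections are products of matrices $(I\pm X)/2$ with $X$ a signed permutation matrix, and are therefore rational. Their ranges show that $\alpha_{\mathbb Q}=h$.

If it does not halt, take any packing of value $h-\eta$. For each question $q$, add the unused subspace, of normalized dimension $\eta_q$, to one answer. Then $\sum_q\eta_q=\eta$. The resulting strategy loses on $(q,q')$ with probability at most $\eta_q+\eta_{q'}\le2\eta$. Hence $\eta\ge1/4$ and $\alpha_{\mathbb Q}\le h-1/4$. An approximation to within $1/10$ would decide the halting problem. □

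**Perfect graphs.** Here $\alpha=\vartheta$ [18]. It is therefore first-order optimal for the agents of a minimum vertex cover to broadcast their samples, while the others take part only in the combination step. This applies to trees, rectangular grids, and complete graphs. A triangle needs $2b+o(b)$ bits per iteration for exact matching, although $3b/2+o(b)$ bits suffice for an excess of $4^{-b}$.

**A gain from mixing samples.** Suppose that every agent uses the standard basis, so that samples are quantized or dropped individually. In a $2$-admissible code, the agents that do not send a given sample exactly form an independent set. Such codes cannot have a total coefficient below $K-\alpha(F)$.

The Kochen–Specker configuration of [21] consists of 18 vectors in $\{0,\pm1\}^4$, arranged in nine orthogonal bases, with each vector in exactly two bases. Let $F$ join vectors that share a basis. Summing dimensions over the nine cliques gives $\alpha_{\mathbb Q}\le9/2$, and the lines spanned by the vectors attain this value. Since $\alpha$ is an integer, $\alpha\le4$. The optimal total rate for these 18 agents is thus $13.5\,b+o(b)$. It is attained with segments of four samples, whereas the coefficient of any code in the standard basis is at least $14$.

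**Large networks.** Let $d$ be a multiple of four. Index $K=2^d$ agents by $\{\pm1\}^d$ and couple the orthogonal pairs. Assigning to each agent the line spanned by its index gives $\alpha_{\mathbb Q}\ge K/\log_2K$. By the Frankl–Rödl theorem [22], $\alpha\le K^{1-c}$ for an absolute constant $c>0$. To first order in $b$, mixing samples therefore saves at least $K/\log_2K$ full data streams at no loss of performance, while $2$-admissible codes in the standard basis save at most $K^{1-c}$.
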